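# Delay margins of coarsely quantized nonlinear systems: A state-generated dither approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Static quantized control laws are designed for single-input nonlinear systems with an unknown constant input delay. We assume that the input vector field never vanishes and is independent, at the equilibria, of its Lie bracket with the drift. We also assume that some unquantized feedback satisfies finite-gain estimates for all delays in $[0,\bar\tau]$. Then, for every quantization density, one smooth law followed by a hysteretic logarithmic quantizer achieves semi-global practical stabilization uniformly over the *same* interval of delays. With non-logarithmic levels, the number of control values can be bounded independently of the initial radius and of the final accuracy. For linear plants with a real unstable pole, we show that sector bounds cannot yield these results, and that the results fail if the delay may vary arbitrarily in an interval of fixed length.

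## 1 Introduction

A feedback loop closed over a digital channel is both quantized and delayed, and the two effects are usually thought to compete for one stability margin. Logarithmic quantizers were singled out by Elia and Mitter [1]. Their error lies in a sector of half-width $\delta\in(0,1)$, and $\delta\to1$ corresponds to vanishing density. For quadratic stabilization of discrete-time linear systems, nothing is lost by replacing the quantizer with this sector [2]. Nonlinear continuous-time systems were treated in the same way in [3], and hysteresis was added in [4] to prevent chattering.

With a delay in the loop, sufficient conditions were obtained by small-gain arguments in [5] and by linear matrix inequalities in [6]. De Persis and Mazenc [7], building on [8], gave a static design for every density, together with an admissible delay that depends on the density. For the pendulum, their admissible delay decays like $(1-\delta)^2$. Later results preserve stability under sufficiently accurate quantization [9], or compensate a known delay by a predictor and a zooming quantizer [10]. Three control values suffice for a class of systems without delay [11], while the delayed relay controller of [12] adapts its gain. To our knowledge, it has remained open whether a static loop really has to give up delay margin as its quantizer becomes coarse.

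The aim of this paper is to show that it does not, under a bracket condition which requires dimension at least two and a finite-gain condition on the unquantized loop. The whole interval of delays tolerated by the unquantized feedback is tolerated by a static quantized feedback, whatever the density. Moreover, a fixed number of control values is enough for every radius and accuracy. The controller has no clock and no memory other than the hysteresis, and it does not know the delay.

Averaging a discontinuous element by a fast external dither is classical [13, 14]. A static law has no such signal, and the proof rests on two observations.

1. Away from the equilibria of the plant, the dither can be generated by the state itself, simultaneously for all bounded inputs. This fails while the state rests at an equilibrium.
2. After a small rough perturbation of the feedback, the averaged loop can rest at time $t+\tau$ only if it rested at time $t$. Deleting the rest times then leaves the unquantized loop with a *shorter* delay, up to an error acting for a total time of at most $\tau$.

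The price is fast switching, whose rate we do not estimate. Our assumptions differ from those of [7], so the result does not formally contain theirs.

Section 2 describes the quantizers and the problem. Section 3 contains the assumptions, the main result and two examples. The main result is proved in Section 4, and Section 5 concludes. Two technical lemmas are in the Appendix.

**Notation, definitions**

- $|\cdot|$ is the Euclidean norm, or the Lebesgue measure of a set. $B_r$ is the closed ball of radius $r$, and $1_S$ is the indicator of $S$.
- $\|\cdot\|$ is the $L^2$ norm on the time interval at hand, and $\rightharpoonup$ is weak-$*$ convergence in $L^\infty$.
- $L_fk=Dk\,f$ and $[f,g]=Dg\,f-Df\,g$.
- $\operatorname{sat}(r)=\max\{-1,\min\{1,r\}\}$.

## 2 Problem formulation

### 2.1 Quantizers

A quantizer has *levels* $0=v_0<v_1<\dots<v_N$ and *thresholds* $0<a_0<\dots<a_{N+1}$. It turns a continuous input $y$, with $|y|<a_{N+1}$, into a measurable output $q$. We require that $|q|\le v_N$, that $qy\ge0$, and that for $0\le l\le N$:

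**(Q1)** If $|y(t)|>a_l$, then $|q(t)|\ge v_l$. If $|y(t)|<a_l$, then $|q(t)|\le v_l$.

**(Q2)** If $|y(s)|<a_0$ and $|y|<a_{l+1}$ on $[s,t]$, then $|q(t)|\le v_l$.

The main example is the *hysteretic quantizer*, whose output is $v_l\operatorname{sgn}y$. The index $l$ rises by one when $|y|$ reaches $a_{l+1}$. If $l\ge1$, it drops by one when $|y|$ falls to $a_{l-1}$. The initial index is any one with $a_{l-1}\le|y|\le a_{l+1}$, where $a_{-1}=0$. These inequalities then hold at all times, which gives (Q1), and (Q2) is immediate. Memoryless quantizers with thresholds $a_1,\dots,a_N$ also qualify, even if their output is convexified at the thresholds.

The logarithmic quantizer $\Psi$ of [4, 7] is hysteretic. Given $\delta\in(0,1)$, $u_0>0$ and $j\ge1$, put $\rho=(1-\delta)/(1+\delta)$. The positive levels of $\Psi$ are $\rho^iu_0$ and $\rho^iu_0/(1+\delta)$ for $0\le i\le j$. Its thresholds are
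$$a_0=\frac{v_1}{1+\delta},\qquad a_1=v_1,\qquad a_{l+1}=\frac{v_l}{1-\delta}\quad(1\le l\le N).$$
The ratio of consecutive positive levels is at most $1/(1-\delta)$.

For $r\ge0$, let $r^+$ be the smallest level greater than $r$, or $v_N$ if there is none. The map $r\mapsto r^+$ is nondecreasing.

### 2.2 Quantized time-delay systems

The plant is
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R,\tag{1}$$
where $f,g$ are of class $C^1$, $f(0)=0$, and $g$ never vanishes. A *trajectory* is a solution $(x,u)$ of (1) with $u$ measurable and locally bounded. Put
$$u_e(x)=-\frac{g(x)^\top f(x)}{|g(x)|^2},\qquad E=\{x:\ f(x)+g(x)u_e(x)=0\}.$$
The closed set $E$ consists of the states which are equilibria for some constant input. It contains the origin.

Given a law $z:\mathbb R^n\to\mathbb R$ and a constant delay $\tau\ge0$, the closed loop is
$$\dot x(t)=f(x(t))+g(x(t))\,q(t-\tau),\qquad t\ge0.\tag{2}$$
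Here $q$ is an output of the quantizer for $y(t)=z(x(t))$, $t\ge-\tau$, and $x$ equals a continuous function $\varphi$ on $[-\tau,0]$. For a hysteretic quantizer, solutions are built by integrating from one switching time to the next. If $z$ is $C^1$ and $x$ is bounded, the switchings after time $0$ are separated by a positive dwell time.

### 2.3 Problem formulation

We strengthen Definition 1 of [7] by asking for uniformity in the delay and in the initial condition.

**Definition 1.** A family of quantizers *semi-globally practically stabilizes (1) with delay margin $\bar\tau$* if the following holds. For all $R>\varepsilon>0$ there are a quantizer in the family, a smooth law $z$ and a time $t_s$ such that, for every $\tau\in[0,\bar\tau]$, every solution of (2) with $\max|\varphi|\le R$ satisfies $|x(t)|\le\varepsilon$ for all $t\ge t_s$.

## 3 Standing assumptions and main result

### 3.1 Basic assumptions

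**(A1)** At every point of $E$, the vectors $g$ and $[f,g]$ are linearly independent.

**(A2)** There are $\bar\tau>0$, $\gamma\ge1$, a $C^1$ feedback $k$, and continuous positive definite functions $V,W$, with $V$ proper, such that
$$k^2\le V,\qquad k^2+(L_fk)^2\le W,\qquad (L_gk)^2\le\gamma.\tag{3}$$
Moreover, for every $h\in[0,\bar\tau]$, every trajectory on an interval $[0,T]$ satisfies
$$V(x(T))+\int_0^T\big(W(x)+u^2\big)\,dt\le\gamma\Big(V(x(0))+\int_0^Td^2\,dt\Big),\tag{4}$$
where $d(t)=u(t)$ for $t<h$, and $d(t)=u(t)-k(x(t-h))$ for $t\ge h$.

We write $\nu=\sqrt V$ and $\|\varphi\|_\nu=\max_t\nu(\varphi(t))$.

### 3.2 Comments on the assumptions

Assumption (A1) forces $n\ge2$. For $\dot x=Ax+Bu$ it says that $B$ and $AB$ are independent. It holds if $n\ge2$ and the linearization at every equilibrium is controllable. It also holds if some output has a well-defined relative degree of at least two.

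Assumption (A2) does not involve the quantizer. It says that the unquantized delayed loop has a finite $L^2$ gain from an actuator disturbance $d$. With $h=\bar\tau$ and $T\le\bar\tau$, (4) shows that trajectories with uniformly bounded inputs and initial states exist for all times and are uniformly bounded on bounded intervals.

Three classes of systems satisfy (A2). Below, $c$ denotes constants independent of $h$ and $T$.

- *Linear systems.* Let $k=Kx$, and suppose that $sI-A-BKe^{-sh}$ is invertible for $\operatorname{Re}s\ge0$ and $h\in[0,\bar\tau]$. Its inverse is then bounded by $c/(1+|s|)$, so Plancherel's theorem gives $\|x\|\le c(|x(0)|+\|d\|)$. The same bound follows for $\|u\|$, $\|\dot x\|$ and $|x(T)|$. Take $V=W=c|x|^2$.

- *Globally Lipschitz systems.* Let $g$ be constant and $f,k$ globally Lipschitz. Suppose that the unquantized loop is globally exponentially stable, uniformly in $h\in[0,\bar\tau]$. Extend $x$ by $x(0)$ to negative times, which changes $d$ by at most $c|x(0)|$ in $L^2$. For a large $T_0$, let $m_i=\max_{[iT_0-h,\,iT_0]}|x|$, and let $d_i$ be the norm of $d$ on $[iT_0,(i+1)T_0]$. Gronwall's lemma gives $m_{i+1}\le m_i/2+cd_i$, and $|x|\le c(m_i+d_i)$ on that interval. Summing squares yields (4) with $V=W=c|x|^2$.

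- *A Lyapunov condition of the type used in [7, 8].* No global Lipschitz bound is needed here. Let $V_0$ be $C^1$, proper and positive definite, and let $W_0$ be continuous and positive definite. Suppose that, for a fixed $c_0\ge1$,
$$L_{f+gk}V_0\le-W_0,\qquad (L_gV_0)^2+k^2+(L_fk)^2\le c_0W_0,\qquad (L_gk)^2\le c_0.$$
Put $\tilde u=u-k(x)$ and $\dot k=\frac d{dt}k(x(t))$. Along any trajectory,
$$\|\tilde u\|\le\|d\|+h\|\dot k\|+\sqrt h\,|k(x(0))|.\tag{5}$$
We also have $\dot V_0\le-\frac12W_0+\frac{c_0}2\tilde u^2$ and $\|\dot k\|\le(\sqrt{c_0}+c_0)\|\sqrt{W_0}\|+\sqrt{c_0}\|d\|$. Combining these gives (A2), with $V=V_0+k^2$ and $W=c_0W_0$, whenever $\bar\tau c_0(1+\sqrt{c_0})<1$.

### 3.3 Main result

The levels need to be geometrically spaced only near the two ends of their range, and the ratio $\Lambda$ of that spacing is arbitrary.

**Theorem 1.** *Let (A1) and (A2) hold, and let $\Lambda>1$. There is $M>1$, depending only on $\Lambda$, $\gamma$ and $\bar\tau$, with the following property. Consider any quantizer such that $v_N\ge Mv_1$ and*
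$$r^+\le\Lambda r\qquad\text{for all } r\in[v_1,Mv_1]\cup[v_N/M,\,v_N].\tag{6}$$
*Then there are a $C^\infty$ law $z$, with $|z|<a_{N+1}$, and a time $t_s$ such that, for every $\tau\in[0,\bar\tau]$, every solution of (2) with $\|\varphi\|_\nu\le v_N/M$ satisfies*
$$\nu(x(t))\le v_N\quad(t\ge0),\qquad\qquad \nu(x(t))\le Mv_1\quad(t\ge t_s).\tag{7}$$
*If $r^+\le\Lambda r$ on all of $[v_1,v_N]$, these solutions also satisfy*
$$\nu(x(t))\le M\max\{\|\varphi\|_\nu,\,v_1\}\qquad(t\ge0).\tag{8}$$

**Corollary 1.** *Let (A1) and (A2) hold. Each of the following families semi-globally practically stabilizes (1) with delay margin $\bar\tau$:*

1. *the logarithmic quantizers $\Psi$ with any fixed $\delta\in(0,1)$;*
2. *the hysteretic quantizers with at most $N_*$ output values, where $N_*$ depends only on $\gamma$ and $\bar\tau$.*

**Proof.** In both cases, choose $v_N\ge M\max_{B_R}\nu$. Choose $v_1\le v_N/M$ so small that $\{\nu\le Mv_1\}\subset B_\varepsilon$. In the first case take $\Lambda=1/(1-\delta)$; the two choices are made through $u_0$ and $j$. In the second case take $\Lambda=2$ and an integer $J$ with $2^J>M$, and use the positive levels $2^iv_1$ and $2^{-i}v_N$ for $0\le i\le J$. Then (6) holds, and $N_*=4J+5$. ∎

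The proof of Theorem 1 is deferred to Section 4. We first look at two examples.

### 3.4 Example 1

Consider $\dot x=Ax+Bu$ with $B$ and $AB$ independent. By Section 3.2, if a linear feedback is stabilizing for all delays in $[0,\bar\tau]$, then the margin $\bar\tau$ is achieved at every density.

For instance, take the linearized inverted pendulum $\ddot x_1=x_1+u$ and $k=-\sqrt{1+\Omega^4}\,x_1-\sqrt2\,\dot x_1$, with $\Omega>0$. The loop is stable for $h=0$. Its only possible imaginary roots are $\pm i\Omega$, and they first occur at
$$h=\Omega^{-1}\arctan\big(\sqrt2\,\Omega/\sqrt{1+\Omega^4}\big).$$
This tends to the classical value $\sqrt2$ as $\Omega\to0$. Hence every $\bar\tau<\sqrt2$ is achieved for every $\delta$.

The next statement shows that sector bounds cannot give this conclusion, and that the constancy of the delay matters. Both bounds have the form of the discrete-time limit in [1].

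**Proposition 1.** *Let $wA=aw$ with $a>0$ and $wB=1$, and put $\psi=wx$.*

1. *Let $u(t)=(1+p(t))\,z(x(t-\tau))$, with $z$ continuous, and let $\delta e^{a\tau}>1$. For every initial history with $\psi(0)\ne0$, some $p(\cdot)$ with $|p|\le\delta$ makes the solution unbounded.*
2. *Let $u(t)=q(t-\tau(t))$, where $\tau(\cdot)$ is any measurable function with values in $[h,h+\Delta]$, and $h,\Delta>0$. Let the quantizer be hysteretic, with no level in $(v,v')$, where $0<v<v'$. Fix a continuous law and an initial condition with $|\psi(0)|>v/a$. If there is $t_s$ such that $|\psi(t)|\le v/a$ for all $t\ge t_s$ and all such delays, then $(v'-v)/(v'+v)\le e^{-a\Delta}$.*

**Proof.** We have $\dot\psi=a\psi+u$.

1\. On $[i\tau,(i+1)\tau]$ the signal $z(x(t-\tau))$ is determined by the past. The choices $p\equiv\pm\delta$ lead to the final values $\psi_\pm=e^{a\tau}\psi(i\tau)+(1\pm\delta)I$, with the same $I$. Since
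$$(1+\delta)\psi_--(1-\delta)\psi_+=2\delta e^{a\tau}\psi(i\tau),$$
one of the two choices multiplies $|\psi|$ by at least $\delta e^{a\tau}$.

2\. Let $t^*$ be the supremum, over all delay functions, of the times $t\ge-h$ at which $|q(t)|\ge v'$. Such times exist, since otherwise $|\psi|$ would diverge for $\tau\equiv h$. Fix $\eta\in(0,\Delta)$. Choose a solution with such a time $t_1$, where $t_1>t^*-\eta$ if $t^*<\infty$, and $t_1>t_s$ otherwise. By symmetry, assume $\bar q=q(t_1)\ge v'$.

For $\Delta'\in\{\eta,\Delta\}$, redefine the delay as $t-t_1$ on $[t_1+h,\,t_1+h+\Delta']$ and as $h$ afterwards. The input equals $\bar q$ on this interval. At its end, $|\psi|\le v/a$. This is the hypothesis if $t_1>t_s$. If $t^*<\infty$, it holds because $|u|\le v$ from then on, so a larger $|\psi|$ would diverge.

Between the two end times, $\psi+\bar q/a$ is multiplied by $e^{a(\Delta-\eta)}$. Hence
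$$e^{a(\Delta-\eta)}\le\frac{\bar q+v}{\bar q-v}\le\frac{v'+v}{v'-v}.$$
Let $\eta\to0$. ∎

By part 1, a proof that uses only the sector bound cannot certify a delay above $a^{-1}\ln(1/\delta)$. For the inverted pendulum with $\delta=0.99$ this is about $0.01$, against any value below $\sqrt2$ here. By part 2, a jitter of fixed size $\Delta$ does limit the density, and it forces the number of levels to grow at least like $\ln(R/\varepsilon)$.

### 3.5 Example 2

The pendulum $\dot x_1=x_2$, $\dot x_2=-\sin x_1+u$ is the second example of [7]. Here $[f,g]=(-1,0)^\top$, so (A1) holds. Take the feedback $k=\sin x_1-x_1-2x_2$ used there. With $\tilde u=u-k(x)$,
$$\ddot x_1+2\dot x_1+x_1=\tilde u,\qquad \dot k=x_2\cos x_1-(x_2+2\dot x_2).$$
The transfer functions $s/(s+1)^2$ and $s(1+2s)/(s+1)^2$ have gains $1/2$ and $2$. Thus $\|\dot k\|\le\frac52\|\tilde u\|+c|x(0)|$. If $\bar\tau<2/5$, then (5) gives $\|\tilde u\|\le c(|x(0)|+\|d\|)$, and (A2) follows with $V=W=c|x|^2$.

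Every delay margin below $0.4$ is therefore achieved at every density. The bound of [7] is about $4\cdot10^{-3}$ as $\delta\to0$, and about $5\cdot10^{-7}$ for $\delta=0.9$.

## 4 Proof of Theorem 1

We first study a relaxed system, which describes the loop under an infinitely fast dither. We then construct a sequence of laws whose solutions approach relaxed solutions, and conclude by compactness.

Put $C=2\Lambda^3$, and define $\mu>0$ by
$$(C+1)^2\mu+4\gamma\mu^2=\frac1{16\gamma}.\tag{9}$$
Set
$$M_0=\Big(2\,(10\gamma)^{\lceil\bar\tau/\mu\rceil}\Big)^{1/2},\qquad M=4\Lambda^2M_0.$$
Fix a quantizer as in the theorem.

### 4.1 The relaxed system

**Lemma 1.** *Along any trajectory, $\dot x=0$ and $u=u_e(x)$ almost everywhere on $\{t:x(t)\in E\}$.*

**Proof.** Let $F=f+gu_e$. The absolutely continuous function $F(x(t))$ has zero derivative almost everywhere on its zero set. On that set, $\dot x=(u-u_e)g$ and
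$$DF\,g=-[f,g]+(L_gu_e)\,g.$$
This vector is nonzero by (A1), so $u=u_e$. ∎

Let $\xi$ be the continuous function of Lemma 3 in the Appendix, which satisfies $|\xi|\le1$. Put
$$\omega_0=\min\Big\{v_1,\sqrt{W/(32\gamma)}\Big\},\qquad \omega(x)=\inf_{x'}\big(\omega_0(x')+|x-x'|\big).$$
Then $\omega$ is Lipschitz, $\omega\le\omega_0$, and $\omega>0$ away from the origin. The feedback that we shall emulate is $\tilde k=k+\omega\xi$. It satisfies
$$|\tilde k|\le\nu+v_1,\qquad (\tilde k-k)^2\le\frac W{32\gamma}.\tag{10}$$
Apply (4), with $h=0$ and $T\to\infty$, to the constant trajectory at $e\in E$. This gives $W(e)\le\gamma\,(u_e(e)-k(e))^2$. Hence, by (10),
$$\tilde k(e)\ne u_e(e)\qquad\text{for all } e\in E\setminus\{0\}.\tag{11}$$

Let $\tau\in[0,\bar\tau]$ and $b>0$. A trajectory on $[0,T]$ or $[0,\infty)$ is a *relaxed solution with floor $b$* if $\nu(x(0))\le b$, if $|u(t)|\le Cb$ for almost all $t<\tau$, and if the following hold for almost all $t\ge0$ such that $t+\tau$ is in the domain:

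**(R1)** $u(t+\tau)=\tilde k(x(t))$ if $x(t)\notin E$;

**(R2)** $\big[u(t+\tau)-\tilde k(x(t))\big]\big[\tilde k(x(t))-u_e(x(t))\big]\ge0$;

**(R3)** $|u(t+\tau)|\le C\max\{\nu(x(t)),b\}$.

### 4.2 Boundedness and convergence of relaxed solutions

**Lemma 2.** *A relaxed solution with floor $b$ satisfies $\nu(x(t))\le M_0b$. If it is defined on $[0,\infty)$, then $x(t)\to0$.*

**Proof.** In Steps 1–3 we work on a bounded interval $[0,T]$. Let $Y=\{t\in[0,T]:x(t)\notin E\}$.

*Step 1: rest times are not created.* Let $S$ be the set of $t\in Y$ with $t+\tau\in[0,T]\setminus Y$. By (R1) and Lemma 1,
$$\xi(x(t))=\frac{u_e(x(t+\tau))-k(x(t))}{\omega(x(t))}\qquad\text{for almost all } t\in S.$$
Since $x(t)\ne0$ on $S$, the right-hand side is Lipschitz in $t$ near each point of $S$. Lemma 3 gives $\dot x=0$ almost everywhere on $S$. But $f+gu\ne0$ outside $E$, so $|S|=0$. Thus, for almost all $t\in[0,T]$,
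$$t-\tau\in Y\ \Longrightarrow\ t\in Y.\tag{12}$$

*Step 2: deleting the rest times.* Put $s(t)=|Y\cap[0,t]|$. For $t<0$, put $s(t)=0$ and $x(t)=x(0)$. The set $Y$ is a countable union of intervals on which $s$ is a translation, and their images fill $[0,s(T)]$ up to a null set. By Lemma 1, $\dot x=0$ almost everywhere outside $Y$. Therefore the formulas
$$\bar x(s(t))=x(t)\quad(t\le T),\qquad \bar u(s(t))=u(t)\quad(t\in Y)$$
define a trajectory $(\bar x,\bar u)$ on $[0,s(T)]$.

In the new time the delay is $H(t)=s(t)-s(t-\tau)\in[0,\tau]$, in the sense that $x(t-\tau)=\bar x(s(t)-H(t))$. Let $X=\{t\in Y:t-\tau\notin Y\}$. By (12), $\dot H=1_X$ almost everywhere, and $H(0)=0$. So $H$ is nondecreasing and $|X|\le\tau$. Almost everywhere,
$$u(t)=\tilde k(x(t-\tau))\ \text{ on } Y\setminus X,\qquad |u(t)|\le C\max\{\nu(x(t-\tau)),b\}\ \text{ on } X.\tag{13}$$

*Step 3: an energy estimate.* Define
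$$\mathcal U(t)=b^2+\max_{[0,t]}V(x)+\int_0^{s(t)}\big(W(\bar x)+\bar u^2\big)\,ds.$$
Let $t_0<t_1$ satisfy $H(t_1)-H(t_0)\le\mu$. Write $s_i=s(t_i)$, $\mathcal U_i=\mathcal U(t_i)$ and $h=H(t_0)$, and note that $h\le s_0$. Put $\kappa(s)=k(\bar x(s))$, with $\dot\kappa=0$ for $s<0$. By (3),
$$\int_0^{s_1}\dot\kappa^2\,ds\le2\gamma\,\mathcal U_1.$$
We estimate $\bar d(s)=\bar u(s)-\kappa(s-h)$ on $[s_0,s_1]$, using (13).

At $s=s(t)$ with $t\in X$, we have $\bar d^{\,2}\le(C+1)^2\,\mathcal U_1$. These times have measure at most $\mu$.

At $s=s(t)$ with $t\in Y\setminus X$, we have $h\le H(t)\le h+\mu$. By (10) and the Cauchy–Schwarz inequality,
$$\bar d(s)^2\le2\mu\int_{s-h-\mu}^{s-h}\dot\kappa^2+\frac{W(x(t-\tau))}{16\gamma}.$$
The first term integrates to at most $4\gamma\mu^2\,\mathcal U_1$. Since $t-\tau\in Y$, the second integrates to at most $\mathcal U_1/(16\gamma)$. By (9),
$$\int_{s_0}^{s_1}\bar d^{\,2}\,ds\le\frac{\mathcal U_1}{8\gamma}.$$

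Now apply (4) to $(\bar x,\bar u)$ on $[s_0,s]$, for $s\le s_1$, with the constant delay $h$. The disturbance in (4) is $\bar d+\kappa(\cdot-h)1_{[s_0,s_0+h)}$. Since $\kappa^2\le W(\bar x)$,
$$V(\bar x(s))+\int_{s_0}^s\big(W(\bar x)+\bar u^2\big)\le\gamma\Big(V(\bar x(s_0))+2\int_0^{s_0}W(\bar x)+2\int_{s_0}^{s_1}\bar d^{\,2}\Big)\le2\gamma\,\mathcal U_0+\frac{\mathcal U_1}4.$$
This bounds the increase of both the maximum and the integral in $\mathcal U$. Hence $\mathcal U_1\le(1+4\gamma)\,\mathcal U_0+\mathcal U_1/2$, and so $\mathcal U_1\le10\gamma\,\mathcal U_0$.

The interval $[0,T]$ splits into at most $\lceil\bar\tau/\mu\rceil$ such subintervals, and $\mathcal U(0)\le2b^2$. Therefore $\mathcal U(T)\le M_0^2b^2$, which proves the bound.

*Step 4: convergence.* Let the solution be defined on $[0,\infty)$, and now let $Y=\{t\ge0:x(t)\notin E\}$. By Step 3, $x$ and $\dot x$ are bounded and $\int_YW(x)\,dt<\infty$. Since $\dot x=0$ almost everywhere outside $Y$, the path of $x$ has finite length in $\{|x|\ge r\}$ for every $r>0$.

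Suppose that $x(t)\not\to0$. The finite length then forces $x(t)$ to converge to some $e\ne0$, and it follows that $|Y|<\infty$. We can therefore choose $t_i\to\infty$ at which (R2) holds, $x(t_i+\tau)\in E$, and $u(t_i+\tau)=u_e(x(t_i+\tau))$. In the limit, $e\in E$ and $-(\tilde k(e)-u_e(e))^2\ge0$. This contradicts (11). ∎

### 4.3 Construction of the control law

Put $U=v_N/M\ge v_1$ and $D=\{\nu\le2M_0U\}$. By (10), $|\tilde k|\le4M_0U\le v_N$ on $D$. We use the following objects.

- For $1\le l\le N$, let $\zeta_l=(a_l+a_{l+1})/2$, $\zeta_{-l}=-\zeta_l$ and $v_{-l}=-v_l$. Let $\zeta_0=0$.
- For $|l|\le N$, let $\pi_l$ be the piecewise linear function which equals $1$ at $v_l$, equals $0$ at the other signed levels, and is constant on each side of $[-v_N,v_N]$. Then $\sum\pi_l=1$, and $\sum v_l\pi_l(r)=r$ for $|r|\le v_N$.
- Let $\lambda$ be continuous and nondecreasing, with $\lambda(v_l)=\zeta_{l+1}$ for $0\le l<N$, and $\lambda=\zeta_N$ on $[v_{N-1},\infty)$.
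- For an integer $m\ge2$, let $\beta_m:\mathbb R^n\to[0,1-1/m]$ be continuous, with compact support disjoint from $E$. We require $\beta_m=1-1/m$ at the points of $D$ whose distance from $E$ is at least $1/m$.

Apply Lemma 4 of the Appendix to the weights $\beta_m\pi_l(\tilde k)$, $|l|\le N$, with accuracy $1/(2m^2)$. It gives pairwise disjoint compact sets $F_l\subset\{\pi_l(\tilde k)>0\}$ and $F_*$, all depending on $m$. The set $F_*$ corresponds to the remaining weight $1-\beta_m$.

Choose continuous functions $\chi_l,\chi_*$ with values in $[0,1]$ and pairwise disjoint compact supports, equal to $1$ on $F_l$ and $F_*$ respectively. Take the support of $\chi_l$ inside $\{\pi_l(\tilde k)>0\}$. Define
$$z_m=\sum_{|l|\le N}\zeta_l\chi_l+\chi_*\,\lambda(|\tilde k|)\,\operatorname{sat}\big(m(\tilde k-u_e)\big).\tag{14}$$
The sum produces a pulse-width modulation of $\tilde k$. The last term takes over near $E$.

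Let $\eta_0=\frac13\min\{a_0,\,a_1-a_0,\dots,a_{N+1}-a_N\}$. An *$m$-solution* is a solution of (2) in which the quantizer input is any continuous $y$ with $|y(t)-z_m(x(t))|\le\eta_0$, and $q$ has the properties required in Section 2.1. Such solutions have three properties.

*Size of the output.* If $l\ne0$ and $\pi_l(\tilde k)>0$, then $|\tilde k|>v_{|l|-1}$. Hence $|z_m|\le\lambda(|\tilde k|)$ everywhere. By (Q1),
$$|q(t)|\le|\tilde k(x(t))|^{+++}.$$
Call $b\in[v_1,U]$ *admissible* if $r^{+++}\le\Lambda^3r$ for all $r\in[2b,4M_0b]$. By (6) and the choice of $M$, both $v_1$ and $U$ are admissible. If $r^+\le\Lambda r$ on all of $[v_1,v_N]$, then every $b\in[v_1,U]$ is admissible. Since $|\tilde k|\le2\max\{\nu,b\}$, every admissible $b$ satisfies
$$|q(t)|\le C\max\{\nu(x(t)),b\}\qquad\text{whenever } \nu(x(t))\le2M_0b.\tag{15}$$

*Height of the pulses.* If $t\ge1/m$ and $x([0,t])\subset D$, then
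$$x(t)\in F_l\ \Longrightarrow\ q(t)=v_l.\tag{16}$$
For $l=0$ this follows from (Q1), so let $l\ne0$. Since $1-\beta_m\ge1/m$, the state spends a time of at least $1/(2m^2)$ in $F_*$ during $[t-1/m,t]$. So there is a last time $t'<t$ with $\chi_l(x(t'))=0$. On $[t',t]$ the state lies in the support of $\chi_l$, where $z_m=\zeta_l\chi_l$. Thus $|y(t')|<a_0$, $|y|<a_{|l|+1}$ on $[t',t]$, and $|y(t)|>a_{|l|}$. Also $y(t)$ has the sign of $l$. Now (Q1) and (Q2) give (16).

*Sign of the error.* Let $x(t)\in F_*$, and let $m|\tilde k-u_e|\ge1$ at $x(t)$. Choose $l<N$ with $v_l\le|\tilde k|\le v_{l+1}$. Then $|z_m|\ge\zeta_{l+1}$. By (Q1), $q(t)$ has the sign of $\tilde k-u_e$ and $|q(t)|\ge|\tilde k|$. Hence
$$\big[q(t)-\tilde k(x(t))\big]\big[\tilde k(x(t))-u_e(x(t))\big]\ge0.\tag{17}$$

### 4.4 Practical convergence

**Claim.** *There is $m$ with the following property. For every admissible $b$, every $\tau\in[0,\bar\tau]$ and every $m$-solution with $\|\varphi\|_\nu\le b$, there is $t_1\in[\bar\tau+1,m]$ such that*
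$$\nu(x)<2M_0b\ \text{ on } [0,t_1],\qquad \nu(x)<v_1\ \text{ on } [t_1-\bar\tau,t_1].\tag{18}$$

Suppose not. For each $m$, take a counterexample $(b_m,\tau_m,x_m,q_m)$. The inputs are bounded by $v_N$, so the $x_m$ are uniformly bounded and uniformly Lipschitz on bounded subintervals of $[0,\infty)$. Along a subsequence:

- $b_m\to b\in[v_1,U]$ and $\tau_m\to\tau$;
- $x_m\to x$ locally uniformly on $[0,\infty)$;
- $q_m\rightharpoonup q$ and $q_m(\cdot-\tau_m)\rightharpoonup u$ on $[0,\infty)$.

Then $(x,u)$ is a trajectory, $u(t+\tau)=q(t)$ almost everywhere, and $\nu(x(0))\le b$. Applying (15) to the initial histories gives $|u|\le Cb$ almost everywhere on $[0,\tau]$.

Take any $T$ such that $\nu(x)<2M_0b$ on $[0,T]$. For large $m$ we have $\nu(x_m)<2M_0b_m$ on $[0,T]$, so $x_m$ stays in $D$ there. Inequality (15) passes to the limit and gives (R3). By Lemma 4, on $[0,T]$,
$$1_{F_l}(x_m)-\beta_m(x_m)\,\pi_l(\tilde k(x_m))\rightharpoonup0,\qquad 1_{F_*}(x_m)-\big(1-\beta_m(x_m)\big)\rightharpoonup0.\tag{19}$$
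Summing these relations shows that the time spent outside all the sets tends to zero. By (16),
$$q_m\big(1-1_{F_*}(x_m)\big)-\beta_m(x_m)\,\tilde k(x_m)\rightharpoonup0.$$
Multiply the second relation in (19) by $\tilde k(x_m)$, which converges uniformly, and add it to the last one. We obtain
$$\big(q_m-\tilde k(x_m)\big)\,1_{F_*}(x_m)\ \rightharpoonup\ q-\tilde k(x).\tag{20}$$

On a compact interval where $x\notin E$, we have $\beta_m(x_m)\to1$. Then $1_{F_*}(x_m)\to0$ in $L^1$ by (19), and (20) gives (R1). On a compact interval where $\tilde k(x)\ne u_e(x)$, inequality (17) applies for large $m$, and (20) gives (R2). Where $\tilde k(x)=u_e(x)$, (R2) is trivial.

So $(x,u)$ is a relaxed solution on $[0,T]$, and Lemma 2 gives $\nu(x)\le M_0b$ there. By continuity, $\nu(x)$ never reaches $2M_0b$. Hence $(x,u)$ is a relaxed solution on $[0,\infty)$, and $x(t)\to0$. Choose $t_1\ge\bar\tau+1$ with $\nu(x)<v_1$ on $[t_1-\bar\tau,t_1]$. Then $x_m$ satisfies (18) for all large $m$. This contradiction proves the Claim.

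Fix $m$ as in the Claim. The function $z_m$ is continuous with compact support, so there is a compactly supported $C^\infty$ function $z$ with $|z-z_m|\le\eta_0/2$. Then $|z|<a_{N+1}$, and every solution of (2) with this law is an $m$-solution.

Let $\|\varphi\|_\nu\le U$, and apply the Claim with $b=U$. The solution shifted by $t_1$ is again an $m$-solution, and its initial history satisfies $\nu\le v_1$. Apply the Claim to it with $b=v_1$, and repeat. Each application advances time by at least one, so $\nu(x(t))<2M_0v_1$ for all $t\ge t_1$. Since $2M_0\le M$, this proves (7) with $t_s=m$. If every $b\in[v_1,U]$ is admissible, start instead with $b=\max\{\|\varphi\|_\nu,v_1\}$. This gives (8). ∎

**Remark 1.** The law $z$ is globally Lipschitz, and half of the tolerance $\eta_0$ is unused. Theorem 1 therefore remains true under sufficiently small continuous errors in the measurement of the state.

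## 5 Conclusion

For single-input plants satisfying (A1) and (A2), static quantized feedback retains the delay margin of the unquantized loop at every density. It can also do so with a number of control values that does not depend on the radius or the accuracy. For linear plants with a real unstable pole, variation of the delay does limit the density.

The constant $M$ is explicit but large. The index $m$, which governs the switching rate, is obtained by compactness, and estimating the switching rate needed for a given margin is the natural next problem. We also leave open the scalar case, which (A1) excludes, and the question whether (A2) can be weakened to global asymptotic stability for each delay.

## A Technical lemmas

The first lemma adapts the classical construction of nowhere approximately differentiable functions by lacunary series. Let $i(j)\in\{1,\dots,n\}$ be congruent to $j$ modulo $n$, and put
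$$\xi(x)=\sum_{j\ge1}2^{-j^2}\cos\big(4^{j^2}x_{i(j)}\big).$$

**Lemma 3.** *Let $x(\cdot)$ be a Lipschitz curve. If $\xi(x(t))$ agrees with a Lipschitz function of $t$ on a measurable set $S$, then $\dot x=0$ almost everywhere on $S$.*

**Proof.** Otherwise there is a density point $t\in S$ at which $x$ is differentiable and $\dot x_i(t)=c\ne0$ for some $i$. Let $j\to\infty$ along a sequence with $i(j)=i$ and $4^{j^2}x_i(t)\to\theta$ modulo $2\pi$. For $s\in[0,1]$, put
$$G_j(s)=2^{j^2}\big[\xi(x(t+4^{-j^2}s))-\xi(x(t))\big].$$
The terms of index $l<j$ contribute $O\big(\sum_{l<j}2^{l^2-j^2}\big)$, and those of index $l>j$ contribute $O\big(\sum_{l>j}2^{j^2-l^2}\big)$. Both sums tend to zero. Hence $G_j(s)\to\cos(\theta+cs)-\cos\theta$ uniformly.

On the other hand, $G_j(s)=O(2^{-j^2})$ whenever $t+4^{-j^2}s\in S$, and the measure of these $s$ tends to $1$. So the limit vanishes identically, which is impossible for $c\ne0$. ∎

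**Lemma 4.** *Let $D$ be compact. Let $\theta_1,\dots,\theta_J$ be continuous and nonnegative, with compact supports disjoint from $E$, and suppose that $\theta_0=1-\sum_{i\ge1}\theta_i\ge0$. For every $\eta>0$ there are pairwise disjoint compact sets $F_0,\dots,F_J\subset D$, with $F_i\subset\{\theta_i>0\}$ for $i\ge1$, such that*
$$\Big|\int_I\big(1_{F_i}(x(t))-\theta_i(x(t))\big)\,dt\Big|\le\eta,\qquad 0\le i\le J,$$
*for every trajectory in $D$ with $|u|\le v_N$, defined on an interval $I$ of length at most one.*

**Proof.** For a function $\phi$ on $D$, let $\|\phi\|_*$ be the supremum of $|\int_I\phi(x(t))\,dt|$ over these trajectories. It is at most $\sup_D|\phi|$.

*Step 1: local clocks.* At a point outside $E$, the vectors $f$ and $g$ are independent. The flow-box theorem for $g$ gives a ball $O$ around the point and a $C^1$ function $c$ on $O$ with $L_gc=0$ and $L_fc\ne0$. After shrinking $O$, we extend $c$ continuously to $\mathbb R^n$.

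Let $\phi(x,s)$ be continuous, $1$-periodic with zero mean in $s$, and zero for $x$ outside a compact subset of $O$. We claim that
$$\|\phi(\cdot,c(\cdot)/P)\|_*\to0\qquad\text{as } P\to0.\tag{21}$$
By Fejér's theorem and mollification, $\phi$ is a uniform limit of finite sums of terms $\beta(x)L_fc(x)e^{2\pi\mathrm i\ell s}$, where $\ell\ne0$ is an integer and $\beta$ is $C^1$ with compact support in $O$. Inside $O$ we have $\frac d{dt}c(x)=L_fc(x)$, whatever the input. The integral of one such term is therefore
$$\frac P{2\pi\mathrm i\ell}\int_I\beta(x)\,\frac d{dt}e^{2\pi\mathrm i\ell c(x)/P}\,dt.$$
Integration by parts shows that this is $O(P)$, uniformly over the trajectories. This proves (21).

*Step 2: a global dither.* Let $K$ be the union of the supports of $\theta_1,\dots,\theta_J$. Choose clocks $(O_\alpha,c_\alpha)$, $1\le\alpha\le A$, and continuous functions $\sigma_\alpha$ with compact support in $O_\alpha$, such that at each point of $K$ some $\sigma_\alpha$ equals $1$. Let $\operatorname{tri}(s)=2\operatorname{dist}(s,\mathbb Z)$, and put
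$$\vartheta(x)=\sum_{\alpha=1}^A\sigma_\alpha(x)\operatorname{tri}\big(c_\alpha(x)/P_\alpha\big).$$
Let $\phi(x,s)$ be continuous, possibly vector-valued, $1$-periodic in $s$, and independent of $s$ for $x\notin K$. Denote its mean in $s$ by $\bar\phi(x)$. We claim that the periods $P_\alpha$ can be chosen to make $\|\phi(\cdot,\vartheta(\cdot))-\bar\phi\|_*$ arbitrarily small.

Let $\Phi_\alpha(x,s_1,\dots,s_\alpha)$ be the mean of $\phi\big(x,\sum_{\alpha'}\sigma_{\alpha'}(x)\operatorname{tri}(s_{\alpha'})\big)$ over $s_{\alpha+1},\dots,s_A\in[0,1]$. Then $\Phi_0=\bar\phi$. Indeed, for $x\in K$ we may average first over a variable with $\sigma_\alpha(x)=1$, and $\operatorname{tri}$ is uniformly distributed on $[0,1]$.

The difference $\Phi_\alpha-\Phi_{\alpha-1}$ has zero mean in $s_\alpha$ and vanishes where $\sigma_\alpha=0$. Once $P_1,\dots,P_{\alpha-1}$ are fixed and $s_{\alpha'}=c_{\alpha'}(x)/P_{\alpha'}$ is substituted for $\alpha'<\alpha$, (21) applies to this difference. Choosing $P_1,\dots,P_A$ in turn and summing the differences proves the claim.

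*Step 3: the sets.* Put $\eta'=\eta/(7J)$, $\Theta_0=0$ and $\Theta_i=\theta_1+\dots+\theta_i$. For $1\le i\le J$ and $s\in[0,1]$, define
$$d_i(x,s)=\max\big\{0,\ \min\{s-\Theta_{i-1}(x),\ \Theta_i(x)-s\}\big\},$$
and extend $d_i$ periodically in $s$. These functions are continuous, and at most one of them is positive at any point. Let $d_0=\sum_{i\ge1}d_i$, and set
$$\phi_0=\max\{0,\,1-d_0/\eta'\},\qquad \phi_i=\min\big\{1,\max\{0,\,d_i/\eta'-2\}\big\}\quad(i\ge1).$$
Then $\bar\phi_i\ge\theta_i-6\eta'$ for $0\le i\le J$. Choose $\vartheta$ by Step 2, with accuracy $\eta'$ for all the $\phi_i$. Define
$$F_0=\{x\in D:d_0(x,\vartheta(x))\le\eta'\},\qquad F_i=\{x\in D:d_i(x,\vartheta(x))\ge2\eta'\}\quad(i\ge1).$$
These sets are compact and pairwise disjoint, and $\theta_i>0$ on $F_i$ for $i\ge1$. On $D$ we have $1_{F_i}(x)\ge\phi_i(x,\vartheta(x))$, so each integral in the statement is at least $-7\eta'$. The sum of these integrals is nonpositive, because $\sum1_{F_i}\le1=\sum\theta_i$. Hence each of them is also at most $7J\eta'=\eta$. ∎
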